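\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\risk}{\E_P\big[(f_t-f^*)^2\big]}
\newcommand{\ty}{\tilde y}
\newcommand{\tw}{\tilde w}

\title{\bfseries A Short Proof That Shallow Networks with Learnable Channel Attention Learn Low-Degree Spherical Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regression of a polynomial of constant degree $\ell_0$ on the unit sphere in $\RR^d$ by a two-layer neural network with learnable channel attention. Yang (ALT 2026) proved that a two-stage gradient descent (GD) procedure for this network attains risk $O(d^{\ell_0}/n)$ from $n$ samples with high probability. We give a proof of this theorem, channel selection included, that takes about two pages and quotes a single concentration result, the matrix Bernstein inequality. The key observation is that the finite network represents the target exactly, so it never has to be compared with its infinite-width limit. Both stages then follow by linear algebra from bounds on two Gram matrices and two projections of the noise. The proof also strengthens the theorem. The width condition $m\gtrsim n^4\log(2n/\delta)/d^{2\ell_0}$ is removed, the width used for channel selection being enough. The risk bound has explicit constants and needs no early stopping.
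\end{abstract}

\section{Introduction}

Low-degree polynomials on the sphere are a standard test case for the generalization of neural networks trained by gradient descent (GD). They have been studied in the regime of the Neural Tangent Kernel (NTK)~\cite{JGH18,GMMM21}, through second-order expansions of the network~\cite{NBL22}, and through feature learning in the first layer~\cite{DLS22}. The polynomials of degree at most $\ell_0$ form a space of dimension $\Theta(d^{\ell_0})$, so the natural benchmark for the risk with $n$ noisy samples is $d^{\ell_0}/n$.

Yang~\cite[Theorem 4.1]{Yang26} showed that a finite-width network with channel attention reaches this benchmark without knowing $\ell_0$. One gradient step on each layer selects the harmonic degrees present in the target, and GD on the second layer then fits the data. The proof compares the network with its infinite-width limit. It establishes uniform convergence of the empirical NTK by a martingale inequality in a Hilbert space, and follows the resulting errors along the trajectory by induction. It then splits each iterate into an element of a kernel ball and a small remainder, and concludes by local Rademacher complexity and a comparison of empirical and population critical radii. Later work of Yang and Li treats different models, namely ReLU networks trained by projected GD~\cite{YL26a} and networks with a fixed attention matrix~\cite{YL26b}. We know of no other proof of the theorem of~\cite{Yang26}.

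In this paper we show that all of these steps can be dropped. After channel selection, the network and the target lie in the same finite-dimensional space of polynomials. The Gram matrices of the spherical harmonics on the neurons and on the sample are close to the identity, a fact already needed to select the channels. The bound on the neurons gives small weights that represent the target exactly. The bound on the sample converts error on the sample into risk. What remains is GD on a linear least-squares problem, which has a closed form.

\smallskip\noindent\textbf{Origins of the Ideas.}
The network, the algorithm and the theorem are Yang's. So is the use of Gram matrices and projected noise to analyze channel selection; for that stage we only shorten the calculation. The work closest to our treatment of the second stage is that of Cohen, Davenport and Leviatan~\cite{CDL13}, who bound the risk of least squares through the Gram matrix of an orthonormal system. The view of GD as a spectral filter is classical~\cite{YRC07,RWY14}, and \cite{Yang26} applies it to the limiting kernel. Representing a target by small random-feature weights is standard~\cite{Bach17,RR17}, and GD with general random features is analyzed in~\cite{CRR18}. The Gaussian averaging in Lemma~\ref{lem:noise} is taken from~\cite{HKZ12}. Our contribution is to show that these arguments, applied directly to the finite network, prove the whole theorem.

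Sections~\ref{sec:setup} and~\ref{sec:training} recall the model and the algorithm. Section~\ref{sec:main} states the main result, and Section~\ref{sec:roadmap} outlines its proof. Appendices~\ref{app:tools}--\ref{app:selection} contain the complete proof. Appendix~\ref{app:extra}, which that proof does not use, examines the condition on the sample size.

\smallskip\noindent\textbf{Notations.}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. We write $P$ for the uniform distribution on $\mathbb S^{d-1}$, where $d\ge2$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constant factors. Results of~\cite{Yang26} are numbered as in its arXiv version.

\section{Problem Setup}\label{sec:setup}

\subsection{The Network and Its Channels}

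Let $\{Y_{\ell j}\}_{j=1}^{N_\ell}$ be an $L^2(P)$-orthonormal basis of the spherical harmonics of degree $\ell$. Fix integers $L\ge\ell_0\ge1$, and put $m_L=\sum_{\ell\le L}N_\ell$ and $r_0=\sum_{\ell\le\ell_0}N_\ell$. Let $Y(x)\in\RR^{m_L}$ list the harmonics of degree at most $L$ in order of degree, and let $Y_0(x)$ consist of its first $r_0$ entries. Denote by $E_\ell$ the coordinate projection of $\RR^{m_L}$ onto the entries of degree $\ell$. We use only the following textbook facts~\cite{EF14}:
\begin{equation}\label{eq:harmonics}
\E_P\big[Y(x)Y(x)^\top\big]=I,\qquad \sum_{j=1}^{N_\ell}Y_{\ell j}(x)^2=N_\ell\ \text{ for all }x,\qquad d<r_0\le 2d^{\ell_0}.
\end{equation}
The last one follows from $N_0=1$, $N_1=d$ and $N_\ell\le d^\ell$.

The network has width $m$, second-layer weights $a\in\RR^m$ and one attention weight $\tau_\ell$ for each channel $\ell=0,\dots,L$. It computes
\begin{equation}\label{eq:network}
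f(\tau,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma_\tau(x,q_r),\qquad
\sigma_\tau(x,q)=\sum_{\ell=0}^L\frac{\tau_\ell}{N_\ell}\,Y(x)^\top E_\ell Y(q).
\end{equation}
The first-layer weights $q_1,\dots,q_m$ are independent draws from $P$ and are never updated.

\subsection{The Target Function and the Data}

The target is $f^*(x)=Y_0(x)^\top\beta$ with $\beta=(\beta_{\ell j})\in\RR^{r_0}$. Let $D$ be the $r_0\times r_0$ diagonal matrix whose entries of degree $\ell$ equal $N_\ell^{-1/2}$. As in~\cite{Yang26}, we assume throughout that
\begin{equation}\label{eq:target}
\norm{D^{-1}\beta}^2=\sum_{\ell,j}N_\ell\,\beta_{\ell j}^2\le\gamma_0^2 .
\end{equation}
We also fix a number $B\ge\norm{\beta}=\norm{f^*}_{L^2(P)}$. The choice $B=\gamma_0$ is always allowed.

We observe $y_i=f^*(x_i)+w_i$ for $i=1,\dots,n$. Each $x_i$ has law $P$, and $\E e^{\lambda w_i}\le e^{\lambda^2\sigma_0^2/2}$ for all $\lambda\in\RR$, where $\sigma_0>0$. All the $x_i$, $w_i$ and $q_r$ are independent. The risk of an estimator $\hat f$ is $\E_P[(\hat f-f^*)^2]$.

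Put $\ty=y/\sqrt n$ and $\tw=w/\sqrt n$. Let $\Phi\in\RR^{n\times m_L}$ have rows $Y(x_i)^\top/\sqrt n$, and let $\Psi\in\RR^{m\times m_L}$ have rows $Y(q_r)^\top/\sqrt m$. Their first $r_0$ columns form the matrices $\Phi_0$ and $\Psi_0$. If $\bar\beta\in\RR^{m_L}$ denotes $\beta$ padded with zeros, then
\begin{equation}\label{eq:data}
\ty=\Phi_0\beta+\tw=\Phi\bar\beta+\tw .
\end{equation}

\section{Training the Network by Gradient Descent}\label{sec:training}

We recall the two algorithms of~\cite[Section 3]{Yang26} in this notation. Both use the loss $\frac1{2n}\sum_i(f(\tau,a,x_i)-y_i)^2$.

\smallskip\noindent\textbf{Training Stage One: Selecting the Channels.}
A gradient step of size $1$ in $a$, taken at $a=0$ and $\tau_\ell=N_\ell$, produces $a'$. A gradient step of size $N_\ell$ in $\tau_\ell$, taken at $a=a'$ and $\tau=0$, then produces $\tau'_\ell$. Explicitly,
\begin{equation}\label{eq:stage-one}
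a'=\Psi\Phi^\top\ty,\qquad \tau'_\ell=\ty^\top\Phi E_\ell\Psi^\top a' .
\end{equation}
Given a threshold $\eps_0>0$, channel $\ell$ is selected if $\tau'_\ell\ge2\eps_0$. Selected channels receive the weight $\tau_\ell=N_\ell^{1/2}$, and the others receive $\tau_\ell=0$.

Selection requires a detectable signal in each degree, and enough samples and neurons. For $\delta\in(0,1)$, our conditions are
\begin{gather}
\norm{E_\ell\bar\beta}^2\ge3\eps_0\qquad\text{for }0\le\ell\le\ell_0,\label{eq:signal}\\
\min\{n,m\}\ge\frac{192B^4}{\eps_0^2}\,m_L\log\frac{4m_L}{\delta},\qquad
n\ge\frac{400B^2\sigma_0^2}{\eps_0^2}\,m_L.\label{eq:size}
\end{gather}
Both follow from the hypotheses of the selection theorem~\cite[Theorem 3.1]{Yang26}. That theorem assumes the minimum absolute value condition
\begin{equation}\label{eq:min-abs}
|\beta_{\ell j}|\ge\beta_0N_\ell^{-1/2}\ \text{ for all }\ell\le\ell_0\text{ and all }j,\qquad 0<\eps_0\le\beta_0^2/3,
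\end{equation}
which gives~\eqref{eq:signal} on squaring and summing over $j$. Its size conditions include~\eqref{eq:size} for $B=\gamma_0$ with larger constants: $256$ for $m$ and $400$ for $n$ in place of $192$, and $8192(\sigma_0^2+1)$ in place of $400\sigma_0^2$.

\begin{theorem}\label{thm:selection}
Assume~\eqref{eq:signal} and~\eqref{eq:size}. With probability at least $1-\delta-e^{-m_L}$, we have $\tau'_\ell\ge2\eps_0$ for all $\ell\le\ell_0$ and $|\tau'_\ell|\le\eps_0$ for all $\ell_0<\ell\le L$.
\end{theorem}

\noindent\textbf{Training Stage Two: Fitting the Second Layer.}
With $\tau$ now fixed, let $A\in\RR^{n\times m}$ have entries $\sigma_\tau(x_i,q_r)/\sqrt{nm}$. The loss equals $\frac12\norm{Aa-\ty}^2$, so GD with learning rate $\eta$ reads
\begin{equation}\label{eq:gd}
a(0)=0,\qquad a(t+1)=a(t)-\eta A^\top\big(Aa(t)-\ty\big).
\end{equation}
We write $f_t=f(\tau,a(t),\cdot)$. The two stages use the same data and the same neurons.

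\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:signal} and~\eqref{eq:size}, and let $0<\eta\le1/2$. With probability at least $1-\delta-e^{-r_0}-e^{-m_L}$, stage one selects exactly the channels $0,\dots,\ell_0$, and
\begin{equation}\label{eq:main}
\risk\le\frac{\gamma_0^2}{2\eta t}+\frac{13\,\sigma_0^2\,r_0}{n}\qquad\text{simultaneously for all }t\ge1 .
\end{equation}
\end{theorem}

We now compare this with~\cite[Theorem 4.1]{Yang26}. That theorem assumes~\eqref{eq:min-abs}, constants $\eta\in(0,1/(\ell_0+1))$ and $c_t\in(0,1]$, a number of steps $T\asymp n/d^{\ell_0}$, and
\begin{equation}\label{eq:wide}
m\gtrsim n^4\log(2n/\delta)/d^{2\ell_0}.
\end{equation}
It concludes that
\begin{equation}\label{eq:rate}
\risk\lesssim d^{\ell_0}/n\qquad\text{for }c_tT\le t\le T,
\end{equation}
with failure probability at most $7e^{-\Theta(r_0)}+e^{-\Theta(n)}+e^{-\Theta(m_L)}+2\delta$. Its proof invokes the selection theorem and hence the size conditions of that theorem, although the statement does not repeat them. We recover the theorem both with and without those conditions.

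\begin{corollary}[Yang's theorem]\label{cor:yang}
Assume~\eqref{eq:min-abs}, and let $\eta$, $c_t$ and $T$ be as above.
\begin{itemize}
\item[(a)] Suppose~\eqref{eq:size} holds with $B=\gamma_0$, as it does under the size conditions of~\cite[Theorem 3.1]{Yang26}. Then~\eqref{eq:rate} holds with failure probability at most $\delta+e^{-r_0}+e^{-m_L}$. The implied constant depends only on $\gamma_0,\sigma_0,\eta,c_t$ and the constants in $T\asymp n/d^{\ell_0}$. Condition~\eqref{eq:wide} is not needed.
\item[(b)] Suppose instead only~\eqref{eq:wide}, and count $\beta_0$, $\eps_0$ and $L$ among the constants. Then~\eqref{eq:rate} holds with failure probability at most $e^{-\Theta(n)}+e^{-r_0}+e^{-m_L}$.
\end{itemize}
\end{corollary}

Example~\ref{ex:needed} shows that the uniform constants of part (a) are impossible without some condition on $n$. Table~\ref{tab:comparison} compares the two proofs.

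\begin{table}[ht]
\centering\small
\caption{Requirements of the two proofs of the risk bound $O(d^{\ell_0}/n)$.}\label{tab:comparison}
\smallskip
\begin{tabular}{|p{0.17\linewidth}|p{0.42\linewidth}|p{0.29\linewidth}|}
\hline
 & \textbf{Yang~\cite{Yang26}} & \textbf{This paper}\\ \hline
Width & That of stage one, and~\eqref{eq:wide} & That of stage one\\ \hline
Steps of GD & $t\asymp n/d^{\ell_0}$ & All $t\gtrsim n/d^{\ell_0}$\\ \hline
Signal & Bounded below in each coefficient & Bounded below in each degree\\ \hline
Quoted tools & Matrix Bernstein, Pinelis and Hanson--Wright inequalities, contraction principle, local Rademacher bounds, comparison of critical radii & Matrix Bernstein inequality\\ \hline
\end{tabular}
\end{table}

The weaker signal condition matters when $d$ is large. Conditions~\eqref{eq:target} and~\eqref{eq:min-abs} together force
\begin{equation}\label{eq:bounded-d}
r_0\beta_0^2\le\gamma_0^2,
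\end{equation}
so $\beta_0$ and $\gamma_0$ cannot both stay constant as $d\to\infty$. In Theorem~\ref{thm:main} we may keep $B$ and $\eps_0$ constant and take $\gamma_0^2=r_0B^2$. For every $d$, the risk is then $O(d^{\ell_0}/n)$ at all steps $t\ge n$, provided that $\min\{n,m\}\gtrsim m_L\log(4m_L/\delta)$.

\section{Roadmap of Proofs}\label{sec:roadmap}

\subsection{Four Inequalities}

Randomness enters the proofs of Theorems~\ref{thm:selection} and~\ref{thm:main} only through the next lemma. Let $\Pi$ and $\Pi_0$ be the orthogonal projections of $\RR^n$ onto the column spaces of $\Phi$ and $\Phi_0$.

\begin{lemma}\label{lem:event}
Assume~\eqref{eq:signal} and~\eqref{eq:size}, and put $\rho=\eps_0/(8B^2)$. Then $\rho\le1/24$, and the inequalities
\begin{equation}\label{eq:event}
\norm{\Phi^\top\Phi-I}\le\rho,\quad
\norm{\Psi^\top\Psi-I}\le\rho,\quad
\norm{\Pi\tw}^2\le\frac{6\sigma_0^2m_L}{n},\quad
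\norm{\Pi_0\tw}^2\le\frac{6\sigma_0^2r_0}{n}
\end{equation}
fail with probability at most $\delta/2$, $\delta/2$, $e^{-m_L}$ and $e^{-r_0}$, respectively.
\end{lemma}

\subsection{Proof Strategy}

Given~\eqref{eq:event}, the analysis is deterministic, so the reuse of the data in stage two needs no further argument.

First, $\tau'_\ell$ is a quadratic form in the vector $b=\Phi^\top\ty$ of empirical harmonic coefficients. The vector $b$ is close to $\bar\beta$ and the matrix of the form is close to $E_\ell$, so $\tau'_\ell$ is close to $\norm{E_\ell\bar\beta}^2$. This proves Theorem~\ref{thm:selection}.

Second, with the correct channels, $A$ factors as $\Phi_0D\Psi_0^\top$. Since $\Psi_0$ is nearly an isometry, some weight vector of norm at most about $\gamma_0$ represents $f^*$ exactly. Finite width therefore costs a constant factor in the bias. In~\cite{Yang26} it costs an additive error at every step of GD, which is the source of~\eqref{eq:wide}.

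Third, GD only sees the part of the noise in the column space of $\Phi_0$, whose dimension is $r_0$. Since $\Phi_0$ is also nearly an isometry, the error on the sample bounds the risk.

\section{Conclusion}

We have given a short proof that a two-layer network with learnable channel attention learns degree-$\ell_0$ spherical polynomials with risk $O(d^{\ell_0}/n)$. The Gram matrix bounds that justify channel selection also control the rest of the training, so neither additional width nor early stopping is required.

\appendix

\section{Mathematical Tools}\label{app:tools}

\begin{theorem}[Matrix Bernstein inequality, {\cite[Theorem 6.1.1]{Tropp15}}]\label{thm:bernstein}
Let $X_1,\dots,X_k$ be independent symmetric random $p\times p$ matrices with $\E X_i=0$ and $\norm{X_i}\le M$, and let $v\ge\norm{\sum_i\E X_i^2}$. For all $s>0$,
\[
\Pr\Big[\Big\lVert\sum_iX_i\Big\rVert\ge s\Big]\le2p\exp\Big(-\frac{s^2/2}{v+Ms/3}\Big).
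\]
\end{theorem}

\begin{lemma}\label{lem:gram}
Let $u_1,\dots,u_k\in\RR^p$ be i.i.d.\ with $\norm{u_i}^2\le M$ and $C=\E u_iu_i^\top\preceq I$. For $0<\rho\le1$,
\[
\Pr\Big[\Big\lVert\frac1k\sum_iu_iu_i^\top-C\Big\rVert>\rho\Big]\le2p\,e^{-k\rho^2/(3M)}.
\]
\end{lemma}

\begin{proof}
Let $X_i=u_iu_i^\top-C$. Both terms lie between $0$ and $MI$, so $\norm{X_i}\le M$. Also $\E X_i^2=\E[\norm{u_i}^2u_iu_i^\top]-C^2\preceq MI$. Apply Theorem~\ref{thm:bernstein} with $v=kM$ and $s=k\rho$.
\end{proof}

\begin{lemma}\label{lem:noise}
If $V$ is a fixed orthogonal projection of $\RR^n$ of rank at most $p$, then $\Pr[\norm{Vw}^2>6\sigma_0^2p]\le e^{-p}$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $\RR^n$ independent of $w$. Integrating the second expression below over $g$ gives the equality, and integrating it over $w$ gives the first inequality:
\[
\E\exp\frac{\norm{Vw}^2}{4\sigma_0^2}=\E\exp\frac{g^\top Vw}{\sqrt2\,\sigma_0}\le\E\exp\frac{\norm{Vg}^2}{4}\le2^{p/2}.
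\]
By Markov's inequality, the probability in question is at most $2^{p/2}e^{-3p/2}\le e^{-p}$.
\end{proof}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:event}, all of~\eqref{eq:event} holds with the stated probability, and we assume it from now on. Appendix~\ref{app:selection} shows that stage one then selects exactly the channels $0,\dots,\ell_0$. The matrices $\Phi_0^\top\Phi_0$ and $\Psi_0^\top\Psi_0$ are principal submatrices of those in~\eqref{eq:event}, so their eigenvalues lie in $[1-\rho,1+\rho]$.

\smallskip\noindent\emph{The network represents the target.}
With these channels, $\sigma_\tau(x,q)=Y_0(x)^\top DY_0(q)$. Hence
\[
A=\Phi_0D\Psi_0^\top,\qquad f_t(x)=Y_0(x)^\top\theta_t\quad\text{with}\quad\theta_t=D\Psi_0^\top a(t).
\]
Define $a^*=\Psi_0(\Psi_0^\top\Psi_0)^{-1}D^{-1}\beta$. Then
\begin{equation}\label{eq:astar}
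D\Psi_0^\top a^*=\beta,\qquad
\norm{a^*}^2=(D^{-1}\beta)^\top(\Psi_0^\top\Psi_0)^{-1}(D^{-1}\beta)\le\frac{\gamma_0^2}{1-\rho}.
\end{equation}
In particular $\ty=Aa^*+\tw$.

\smallskip\noindent\emph{GD has a closed form.}
Let $R=I-\eta AA^\top$. By~\eqref{eq:gd}, each step multiplies the residual $Aa(t)-\ty$ by $R$, so $Aa(t)=(I-R^t)\ty$. The matrix $R$ fixes every vector orthogonal to the columns of $\Phi_0$, so $I-R^t=(I-R^t)\Pi_0$. Subtracting $Aa^*$ from $Aa(t)$ therefore gives
\begin{equation}\label{eq:closed}
\Phi_0(\theta_t-\beta)=-R^tAa^*+(I-R^t)\Pi_0\tw .
\end{equation}

\noindent\emph{Both terms are small.}
Since $\norm D\le1$, we have $\eta\norm A^2\le(1+\rho)^2/2\le1$. Thus $0\preceq R\preceq I$, and
\[
\norm{I-R^t}\le1,\qquad
\norm{R^tA}^2=\norm{R^tAA^\top R^t}\le\max_{0\le s\le1/\eta}s(1-\eta s)^{2t}\le\max_{s\ge0}se^{-2\eta ts}=\frac1{2e\eta t}.
\]
By orthonormality, the risk of $f_t$ equals $\norm{\theta_t-\beta}^2$. From~\eqref{eq:event}, \eqref{eq:astar}, \eqref{eq:closed} and $\rho\le1/24$ we obtain
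\[
\norm{\theta_t-\beta}^2\le\frac{\norm{\Phi_0(\theta_t-\beta)}^2}{1-\rho}
\le\frac2{1-\rho}\Big(\frac{\gamma_0^2}{2e(1-\rho)\eta t}+\frac{6\sigma_0^2r_0}{n}\Big)
\le\frac{\gamma_0^2}{2\eta t}+\frac{13\sigma_0^2r_0}{n}.
\]
This is~\eqref{eq:main}.\qed

\subsection{Proof of Lemma~\ref{lem:event}}

Condition~\eqref{eq:signal} gives $3\eps_0\le B^2$, so $\rho\le1/24$. The first condition in~\eqref{eq:size} says that $\min\{n,m\}\ge3\rho^{-2}m_L\log(4m_L/\delta)$. By~\eqref{eq:harmonics}, Lemma~\ref{lem:gram} applies to the vectors $Y(x_i)$, and to the vectors $Y(q_r)$, with $C=I$ and $M=p=m_L$. This gives the first two bounds. For the last two, condition on the $x_i$ and apply Lemma~\ref{lem:noise} to $\Pi$ and $\Pi_0$.\qed

\subsection{Proof of Corollary~\ref{cor:yang}}

(a) Condition~\eqref{eq:min-abs} implies~\eqref{eq:signal}, and $\eta<1/2$ because $\ell_0\ge1$. Insert $t\ge c_tT\gtrsim n/d^{\ell_0}$ and $r_0\le2d^{\ell_0}$ into~\eqref{eq:main}.

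(b) By~\eqref{eq:harmonics} and~\eqref{eq:bounded-d}, $d<\gamma_0^2/\beta_0^2$. So $d$ and $m_L$ are bounded by constants, and~\eqref{eq:wide} gives $m\gtrsim n^4$. Hence there are constants $c,n_0>0$ such that, for $n\ge n_0$, condition~\eqref{eq:size} holds with $B=\gamma_0$ and with $e^{-cn}$ in place of $\delta$. Part (a) covers these $n$.

For $n<n_0$ we have $T=O(1)$, and it suffices to bound the risk by a constant. Whichever channels are selected, $|\sigma_\tau(x,q)|\le\norm{Y(x)}\norm{Y(q)}=m_L$, so $\norm A\le m_L$. Then~\eqref{eq:gd} gives $\sup_x|f_t(x)|\le m_L\norm{a(t)}\lesssim\norm{\ty}$ for $t\le T$. By Lemma~\ref{lem:noise} with $V=I$, we have $\norm{\ty}\le\sqrt{r_0}\,\gamma_0+\sqrt6\,\sigma_0$ with probability at least $1-e^{-n}$. Since $\norm{f^*}_{L^2(P)}\le\gamma_0$, the risk is then bounded.\qed

\section{Proof for Channel Selection}\label{app:selection}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
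We use only the first three inequalities of~\eqref{eq:event}. With $b=\Phi^\top\ty$, equations~\eqref{eq:stage-one} and~\eqref{eq:data} give
\begin{equation}\label{eq:score}
\tau'_\ell=b^\top E_\ell\Psi^\top\Psi\,b,\qquad b-\bar\beta=(\Phi^\top\Phi-I)\bar\beta+\Phi^\top\Pi\tw .
\end{equation}
By the second condition in~\eqref{eq:size},
\[
\norm{\Phi^\top\Pi\tw}^2\le\frac{25}{24}\cdot\frac{6\sigma_0^2m_L}{n}\le\frac{\eps_0^2}{64B^2}=\rho^2B^2 .
\]
Hence $\norm{b-\bar\beta}\le2\rho B$ and $\norm b\le\frac{13}{12}B$. For every $\ell$,
\begin{align*}
\big|\tau'_\ell-\norm{E_\ell\bar\beta}^2\big|
&=\big|b^\top E_\ell(\Psi^\top\Psi-I)b+(b-\bar\beta)^\top E_\ell(b+\bar\beta)\big|\\
&\le\rho\big(\tfrac{13}{12}B\big)^2+2\rho B\cdot\tfrac{25}{12}B\le8\rho B^2=\eps_0 .
\end{align*}
The claim follows, since $\norm{E_\ell\bar\beta}^2$ is at least $3\eps_0$ for $\ell\le\ell_0$ and is zero for $\ell>\ell_0$.
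\end{proof}

\section{The Role of the Sample Size Condition}\label{app:extra}

The proof above uses the sample size of stage one again in stage two. The analysis of stage two in~\cite{Yang26} does not rely on that condition. Our method can also do without it, by the regularized comparison of covariances familiar from kernel regression (see, e.g.,~\cite{RR17}).

\begin{proposition}\label{prop:stage-two}
Run stage two with the channels $0,\dots,\ell_0$, with $0<\eta\le1/(\ell_0+1)$ and $m\ge12r_0\log(2r_0/\delta)$. For any $n\ge1$, with probability at least $1-\delta-2e^{-r_0}$,
\[
\risk\le\Big(2+\frac{36r_0t}{n}\Big)\Big(\frac{4\gamma_0^2}{\eta t}+\frac{27\sigma_0^2r_0}{n}\Big)\qquad\text{for all }t\ge1 .
\]
In particular, the risk is $O(r_0/n)$ when $\eta$ is constant and $t\asymp n/r_0$.
\end{proposition}

\begin{proof}
Put $\kappa=\ell_0+1$ and $\lambda=24\kappa r_0/n$. By~\eqref{eq:harmonics}, $\norm{DY_0(x)}^2=\kappa$ for all $x$. Apply Lemma~\ref{lem:gram} with $\rho=1/2$ to the vectors $Y_0(q_r)$, with $M=r_0$, and to the vectors $(I+\lambda D^{-2})^{-1/2}Y_0(x_i)$, with $M=\kappa/\lambda$. The failure probabilities are at most $\delta$ and $2r_0e^{-2r_0}\le e^{-r_0}$. Together with Lemma~\ref{lem:noise}, this shows that, with the stated probability,
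\[
\norm{\Psi_0^\top\Psi_0-I}\le\tfrac12,\qquad I\preceq2\Phi_0^\top\Phi_0+\lambda D^{-2},\qquad\norm{\Pi_0\tw}^2\le6\sigma_0^2r_0/n .
\]
Now~\eqref{eq:astar} holds with $\rho=1/2$, the identity~\eqref{eq:closed} is unchanged, and unrolling~\eqref{eq:gd} gives
\[
a(t)-a^*=-(I-\eta A^\top A)^ta^*+\eta A^\top\sum_{k=0}^{t-1}R^k\,\Pi_0\tw .
\]
We have $\eta\norm A^2\le\eta\norm{\Phi_0D}_F^2\norm{\Psi_0}^2\le3/2$. For $s\in[0,3/2]$ we have $(1-s)^2\le1-s/2$, so $s(1-s)^{2t}\le se^{-ts/2}\le1/t$. Also $0\le1-(1-s)^t\le\min\{3/2,ts\}$. Applied to the eigenvalues $s$ of $\eta AA^\top$, these bounds give
\[
\norm{R^tA}^2\le\frac1{\eta t},\qquad\norm{I-R^t}\le\frac32,\qquad
\Big\lVert\eta A^\top\sum_{k=0}^{t-1}R^k\Big\rVert^2\le\eta\sup_{0<s\le3/2}\frac{(1-(1-s)^t)^2}{s}\le\frac32\eta t .
\]
Let $\Delta=\norm{a^*}/\sqrt{\eta t}+\frac32\norm{\Pi_0\tw}$. Then $\norm{\Phi_0(\theta_t-\beta)}\le\Delta$ and $\norm{a(t)-a^*}\le\sqrt{\eta t}\,\Delta$, so
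\[
\norm{\theta_t-\beta}^2\le2\norm{\Phi_0(\theta_t-\beta)}^2+\lambda\norm{\Psi_0^\top(a(t)-a^*)}^2\le\big(2+\tfrac32\lambda\eta t\big)\Delta^2 .
\]
Finally, $\lambda\eta\le24r_0/n$ and $\Delta^2\le4\gamma_0^2/(\eta t)+27\sigma_0^2r_0/n$.
\end{proof}

Stage one, on the other hand, does need a condition on $n$ if the constants are to be independent of $\beta_0$ and $\eps_0$.

\begin{example}\label{ex:needed}
Take $\ell_0=1$, $L=2$, standard Gaussian noise, and $\beta_{\ell j}=(r_0N_\ell)^{-1/2}$, so that $\gamma_0=1$ and $\beta_0^2=1/r_0$. Fix $d$, $\delta$ and $\eta\in(0,1/2)$, and let $n\to\infty$ with $m=n^5$ and $\eps_0=n^{-2}$. Conditions~\eqref{eq:min-abs} and~\eqref{eq:wide} eventually hold. In probability, $\Phi^\top\Phi\to I$, $b\to\bar\beta$ and $n^2\norm{\Psi^\top\Psi-I}\to0$.

Given the $x_i$, the vector $\sqrt n\,E_2b$ is Gaussian with covariance tending to $E_2$, so $\Pr[\norm{E_2b}^2\ge3n^{-2}]\to1$. By~\eqref{eq:score}, all three channels are therefore selected with probability tending to one. In that case $A$ has the same column space as $\Phi$, and its nonzero singular values are at most $1+o(1)$ and bounded away from zero. So $Aa(T)=(I-R^T)\ty$ differs from $\Pi\ty=\Phi\bar\beta+\Pi\tw$ by a term exponentially small in $T\asymp n/d$. Hence $n$ times the risk of $f_T$ has the same limit law as $\norm{\Pi w}^2$, which is $\chi^2$ with $m_L\asymp d^2$ degrees of freedom. The risk is thus of order $d^2/n$ rather than $d/n$.
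\end{example}

\begin{thebibliography}{99}\small

\bibitem{Bach17} F.~Bach, ``On the equivalence between kernel quadrature rules and random feature expansions,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{CRR18} L.~Carratino, A.~Rudi, and L.~Rosasco, ``Learning with SGD and random features,'' in \emph{NeurIPS}, 2018.

\bibitem{CDL13} A.~Cohen, M.~A. Davenport, and D.~Leviatan, ``On the stability and accuracy of least squares approximations,'' \emph{Found. Comput. Math.}, vol.~13, 2013. Corrected version: arXiv:1111.4422.

\bibitem{DLS22} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi, ``Neural networks can learn representations with gradient descent,'' in \emph{COLT}, 2022.

\bibitem{EF14} C.~Efthimiou and C.~Frye, \emph{Spherical Harmonics in $p$ Dimensions}. World Scientific, 2014.

\bibitem{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari, ``Linearized two-layers neural networks in high dimension,'' \emph{Ann. Statist.}, vol.~49, 2021.

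\bibitem{HKZ12} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, 2012.

\bibitem{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' in \emph{NeurIPS}, 2018.

\bibitem{NBL22} E.~Nichani, Y.~Bai, and J.~D. Lee, ``Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials,'' in \emph{NeurIPS}, 2022.

\bibitem{RWY14} G.~Raskutti, M.~J. Wainwright, and B.~Yu, ``Early stopping and non-parametric regression: An optimal data-dependent stopping rule,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014.

\bibitem{RR17} A.~Rudi and L.~Rosasco, ``Generalization properties of learning with random features,'' in \emph{NeurIPS}, 2017.

\bibitem{Tropp15} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.

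\bibitem{Yang26} Y.~Yang, ``Shallow neural networks learn low-degree spherical polynomials with feature learning by learnable channel attention,'' in \emph{Algorithmic Learning Theory}, PMLR 313, pp.~1--48, 2026. arXiv:2512.20562.

\bibitem{YL26a} Y.~Yang and P.~Li, ``Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate,'' arXiv:2603.21062, 2026.

\bibitem{YL26b} Y.~Yang and P.~Li, ``Sharp generalization for nonparametric regression in interpolation space by shallow over-parameterized neural networks with channel attention,'' arXiv:2611.01642, 2026.

\bibitem{YRC07} Y.~Yao, L.~Rosasco, and A.~Caponnetto, ``On early stopping in gradient descent learning,'' \emph{Constr. Approx.}, vol.~26, 2007.

\end{thebibliography}
\end{document}
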